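# Codimension Decides Whether Regularized Flow Matching Generalizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model for data on a manifold should produce samples that lie on the manifold and differ from the training points. Unregularized flow matching fails the second requirement, and kernel smoothing fails the first. Ruthotto and Treister proposed to penalize the derivatives of order $k$ of the velocity and proved that the velocity is then stable if $2k$ exceeds the ambient dimension $D$. We determine what the regularized flow generates from $N$ samples on a $d$-dimensional manifold. We say that it generalizes if its output can be coupled with a fresh sample at a distance $o(N^{-1/d})$, below the spacing of the training points. We consider a sampler with bounded speed and weights that are constant or follow a power law in time, with a vanishing prefactor. A weight that generalizes exists if and only if
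$$2k\ge D-d+2 .$$
This criterion follows from a phase diagram with two explicit thresholds. Below the first the flow copies, above the second it blurs, and between them it generalizes. For $2k\le D-d+1$, the thresholds coincide. In particular, the Hessian regularizer succeeds exactly in codimensions one and two, in every ambient dimension, and the gradient regularizer never does.

## 1. Introduction

Flow matching learns a velocity field that moves a latent distribution to the distribution of the data [13]. The exact minimizer of its empirical loss returns the training points, so new samples require some form of regularization. For data on a manifold, the regularizer has two conflicting tasks. It must stop the contraction toward individual training points, and it must preserve the contraction toward the manifold. The two contractions have the same rate, $1/(1-t)$.

Ruthotto and Treister [16] add the squared Sobolev seminorm of order $k$ to the loss. For fixed training points in general position in $\mathbb R^D$, they prove that the velocity is stable uniformly in time if $2k>D$. For $2k<D$ and bounded weights, they prove that it approaches the memorizing velocity. Their theory concerns the field only. They leave open what law the flow generates, and whether a weight that grows in time can replace a high order. Their experiments raise a further question. On data near planar curves, the Hessian regularizer clearly beats kernel density estimates (KDEs), while the gradient regularizer performs about as well as they do.

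Several other methods are known to generalize on manifolds. They include diffusion models with suitable networks [3, 18] and a final denoising step applied to the empirical score [14]. Coarse scores in a class built from distance functions cover the manifold more finely than the training set does [17], and score matching under derivative constraints attains optimal rates [5]. These are sufficient conditions, and several come with better rates than we prove here. Other works study a penalty on the size of the score [4], the geometric effect of smoothing it [8], or penalties for violating a known constraint [11]. To our knowledge, no earlier result characterizes the derivative penalties that can generalize.

Our main contribution is such a characterization. In particular,

- we find the thresholds on the weight that separate copying, generalization and blurring (Theorem 3.1);
- we deduce that generalization is possible exactly for $2k\ge D-d+2$, so the condition $2k>D$ is not necessary, and power-law growth of the weight cannot compensate for too low an order (Corollary 3.2);
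- we show that for $2k<D-d$ and a constant weight $\lambda_0$, a generated sample is an exact training point with probability at least $1-C\lambda_0^{1/8}$, however large the training set (Theorem 3.3).

Section 2 fixes the setting, and Section 3 states the results. Sections 4, 5 and 6 treat the three phases. Section 7 lists open problems.

## 2. Flow Matching for Data on a Manifold

Let $\Omega=[-L,L]^D$ with $L>1$. The training points $x_1,\dots,x_N$ are independent samples of $\pi$, with empirical measure $\pi_N$. We assume the following.

- **(A1)** The law $\pi$ has a positive Lipschitz density on a compact smooth submanifold $M$ without boundary in the interior of $\Omega$. The dimension $d$ of $M$ satisfies $1\le d<D$.
- **(A2)** The latent density $K$ is radial and supported in the unit ball, $K(0)>0$, and $K^\theta$ is smooth for every $\theta>0$.

An example for (A2) is a Gaussian multiplied by the cutoff $\exp(-1/(1-|z|^2))$. Throughout, we write
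$$c=D-d,\qquad \delta=N^{-1/d},\qquad \sigma=1-t$$
for the codimension, the spacing of the training points, and the noise level. The relation $a\ll b$ means $a/b\to0$ as $N\to\infty$. Constants in $\lesssim$ depend on the fixed data of the problem, but not on $N$, $t$ or the prefactor $\lambda_0$ of the weight introduced below. Subscripts indicate further dependence.

For $z\sim K$, the interpolant $ty+\sigma z$ has the density $\rho(\cdot,t)$ if $y\sim\pi$ and $\rho_N(\cdot,t)$ if $y\sim\pi_N$. With $K_\sigma=\sigma^{-D}K(\cdot/\sigma)$,
$$\rho_N(x,t)=\frac1N\sum_iK_\sigma(x-tx_i),\qquad J_N(x,t)=\frac1N\sum_iK_\sigma(x-tx_i)\frac{x_i-x}{\sigma}$$
satisfy $\partial_t\rho_N+\nabla\cdot J_N=0$. Both are supported in a fixed compact subset of the interior of $\Omega$. The empirical velocity $v_N=J_N/\rho_N$ is bounded by $\operatorname{diam}\Omega$. We set $\rho_N(\cdot,1)=\pi_N$.

Near $M$, let $P$ be the nearest-point projection and $n(x)=x-P(x)$. Then $\nabla P(x)\,n(x)=0$, and for $y\in M$, $\Pi_y=\nabla P(y)$ projects onto the tangent space. After rotating that space to $\mathbb R^d\times\{0\}$, we flatten $M$ near $y$ by the chart
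$$\Psi_y(a,\nu)=y+(a,\nu+\psi_y(a)),\qquad \psi_y(a)=O(|a|^2),$$
which maps $\{\nu=0\}$ into $M$. These charts and their inverses have uniformly bounded derivatives on balls of a fixed radius.

Total variation is too strict for a singular target, and weak convergence does not detect copying. We therefore use the metrics
$$\mathcal W_r(p,p')=\inf\ \mathbb E\min(1,|X-Y|/r),$$
where the infimum is over the couplings of $X\sim p$ and $Y\sim p'$. A generated law $p$ **generalizes** if $\mathbb E\,\mathcal W_\delta(p,\pi)\to0$. Its samples are then much closer to $M$ than to the training set, and they have the right distribution along $M$.

Neither the training set nor a KDE meets this standard.

**Lemma 2.1 (Kernel estimates).** *For every training set and every bandwidth $h\ge0$, we have $\mathcal W_\delta(\pi_N*K_h,\pi)\gtrsim1$. Here $h=0$ stands for $\pi_N$.*

*Proof.* Fix a small $\varepsilon>0$. If $h\le\varepsilon\delta$, then $X$ lies within $\varepsilon\delta$ of the training set, whose $2\varepsilon\delta$-neighborhood has $\pi$-mass $O(\varepsilon^d)$. If $h>\varepsilon\delta$, then $X$ lies within $\varepsilon^2\delta$ of $M$ with probability $O((\varepsilon^2\delta/h)^c)=O(\varepsilon^c)$. In both cases, $|X-Y|\ge\varepsilon^2\delta$ with probability at least $1/2$. ∎

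## 3. Regularized Flow Matching

### 3.1. Variational Formulation

Fix $k\ge1$ and set
$$m=2k-c .$$
Let $|u|_{H^k}^2=\int_\Omega|\nabla^ku|^2$. The norm $\|u\|_k^2=|u|_{H^k}^2+\|u\|_{L^2(\Omega)}^2$ is equivalent to that of $H^k(\Omega)^D$. The regularized velocity $v_t$ is the unique minimizer of
$$F_t(u)=\|u-v_N\|_{L^2(\rho_N)}^2+\lambda(t)\|u\|_k^2 .\tag{3.1}$$
Up to a factor of two, this is the functional of [16], with the mass term given the same weight as the regularizer. We write $F_t^*=F_t(v_t)$. Comparison with $u=0$ gives
$$F_t^*+\|v_t\|_{L^2(\rho_N)}^2+\lambda(t)\|v_t\|_k^2\lesssim1.\tag{3.2}$$
We consider the following weights.

- **(A3)** $\lambda(t)=\lambda_0\sigma^{-\alpha}$, where $\alpha\ge0$ is fixed and $0<\lambda_0=\lambda_0(N)\to0$. In the single case $\alpha+m=0$, we require $\lambda_0\log^8N\to0$.

This includes constant weights and the growth $\alpha\ge D-2k$ suggested in [16] for high dimensions.

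The minimizer solves
$$\lambda(t)\big((-\Delta)^kv_t+v_t\big)=J_N-\rho_Nv_t\tag{3.3}$$
and depends continuously on $t<1$ in $H^k$. By interior elliptic regularity, $v_t$ is smooth, and $v_t$ and $\nabla v_t$ are jointly continuous in the interior. Hence the sampler
$$\dot x=T(v_t(x)),\qquad x(0)\sim K,\tag{3.4}$$
has unique trajectories. The map $T$ truncates speeds that neither the empirical nor the population velocity can reach, as is customary in nonparametric regression [9]. It is bounded and $C^1$, equals the identity for $|u|\le V=2\operatorname{diam}\Omega$, and satisfies $|\nabla T(u)|\lesssim1/(1+|u|)$. A smooth radial clipping has these properties. We also treat the *untruncated* sampler, $T=\mathrm{id}$.

A trajectory that reaches $\partial\Omega$, or has no limit at $t=1$, is sent to a fixed point outside $\Omega$. We write $p_t$ for the law of $x(t)$ given the training set, so $p_1$ is the generated law.

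### 3.2. The Three Phases

Two costs govern the problem. A field that follows the individual training points at noise level $\sigma\ge\delta$ has a squared norm of about $\sigma^{-m}$ (Lemma 4.1). A field that only contracts toward $M$ needs the squared norm
$$\Gamma(\sigma)=\begin{cases}\sigma^{-m},&m\le1,\\ \sigma^{-2}/\log(e/\sigma),&m=2,\\ \sigma^{-2},&m\ge3\end{cases}$$
(Lemmas 3.4 and 5.1). The outcome is decided when the noise level reaches the spacing. We therefore define
$$\lambda_*=\lambda(1-\delta),\qquad\lambda_-=\delta^m,\qquad\lambda_+=1/\Gamma(\delta).$$
Up to constants, the thresholds are as follows.

| Order | $\lambda_-$ | $\lambda_+$ |
|---|---|---|
| $2k\le c+1$ | $N^{-(2k-c)/d}$ | $N^{-(2k-c)/d}$ |
| $2k=c+2$ | $N^{-2/d}$ | $N^{-2/d}\log N$ |
| $2k\ge c+3$ | $N^{-(2k-c)/d}$ | $N^{-2/d}$ |

If $\alpha+m\le0$, then (A3) forces $\lambda_*\ll\lambda_-$. If $\alpha+m>0$, we set
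$$\phi(\sigma)=\lambda(1-\sigma)\Gamma(\sigma)$$
and define the *blur width* $b$ by $\phi(b)=1$. Then $b\to0$. With $\tau=\min(1,\alpha+m)$, the function $\sigma^\tau\phi(\sigma)$ is nonincreasing, so
$$\phi(\sigma)\le(b/\sigma)^\tau\ \text{ for }\sigma\ge b,\qquad\phi(\sigma)\ge(b/\sigma)^\tau\ \text{ for }\sigma\le b.\tag{3.5}$$
Moreover, $\phi(\sigma/2)\asymp\phi(\sigma)$ and $\phi(\delta)=\lambda_*/\lambda_+$. Thus $\lambda_*\ll\lambda_+$ means $b\ll\delta$, and $\lambda_*\gtrsim\lambda_+$ means $b\gtrsim\delta$.

Our main result describes the generated law on each side of the two thresholds. It also holds along subsequences.

**Theorem 3.1 (Three phases).** *Let (A1)–(A3) hold, and use the truncated sampler.*

*(a) Copying. If $\lambda_*\ll\lambda_-$, then $\mathbb E\,\mathcal W_\delta(p_1,\pi_N)\to0$.*

*(b) Generalization. If $\lambda_-\ll\lambda_*\ll\lambda_+$, then $\mathbb E\,\mathcal W_\delta(p_1,\pi)\to0$. If $\lambda_-/\lambda_*$ and $\lambda_*/\lambda_+$ are bounded by a negative power of $N$, this holds with $\delta^{1+\varepsilon}$ in place of $\delta$, for some $\varepsilon>0$.*

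*(c) Blurring. If $\lambda_*\gtrsim\lambda_+$, then the error has the exact order $b\gtrsim\delta$. That is, $\mathbb E\,\mathcal W_r(p_1,\pi)$ tends to one for $r\ll b$ and to zero for $r\gg b$.*

The middle phase exists only if the thresholds separate.

**Corollary 3.2 (Codimension criterion).** *Let (A1) and (A2) hold, and fix $\alpha\ge0$. Weights satisfying (A3) for which the truncated sampler generalizes exist if and only if $2k\ge D-d+2$.*

*Proof.* For $m\ge2$, take $\lambda_*=(\lambda_-\lambda_+)^{1/2}$. For $m\le1$, we have $\lambda_-=\lambda_+$, so a subsequence is in phase (a) or (c). In phase (a), Lemma 2.1 and the triangle inequality exclude generalization. For phase (c), note that $\mathcal W_r\le(\delta/r)\mathcal W_\delta$ if $r\le\delta$. Generalization would thus give $\mathbb E\,\mathcal W_r(p_1,\pi)\to0$ for some $r\ll\delta$, contrary to (c). ∎

The truncation causes neither the copying nor the generalization.

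**Theorem 3.3 (No truncation).** *Let (A1)–(A3) hold, and use the untruncated sampler.*

*(i) For $k=1$, all of Theorem 3.1 holds.*

*(ii) If $\lambda_*\ll\lambda_-$ and $2k+\alpha<D$, then $\mathbb E\,\mathrm{TV}(p_1,\pi_N)\to0$. If $2k+\alpha<D-d$, then $\mathbb E\,\mathrm{TV}(p_1,\pi_N)\lesssim\lambda_0^{1/8}$ for every $N$.*

*(iii) Let $\lambda_-\ll\lambda_*\ll\lambda_+$. If $2k>D$, or if $(\lambda_-/\lambda_*)(\delta/b)^{D-2k+1}\to0$, then the flow generalizes. Such weights exist whenever $2k\ge D-d+2$.*

Part (i) is immediate. For $k=1$, clamping each component of a field to $[-2L,2L]$ does not increase $F_t$. Hence $|v_t|\le\operatorname{diam}\Omega$, and the two samplers agree. We prove (ii) in Section 4 and (iii) in Section 5.

### 3.3. Sobolev Estimates

We write $[u]_B$ for the root mean square of $|u|$ over a ball $B$. The interior $L^p$ estimates of [2], iterated with the Sobolev embedding, give the following standard bound. If $u$ is smooth on the unit ball and $|(-\Delta)^ku|\le|u|+h$ there for a constant $h$, then
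$$\sup_{B_{1/2}}\,(|u|+|\nabla u|)\lesssim[u]_{B_1}+h.\tag{3.6}$$

The norm of a field limits its slope near $M$.

**Lemma 3.4 (Slope near the manifold).** *If $Y$ has a bounded density on $M$, then for small $r$ and every $u\in H^k(\Omega)^D$,*
$$\mathbb E\,[\nabla u]_{B(Y,r)}^2\lesssim\frac{\|u\|_k^2}{r^2\Gamma(r)} .$$

*Proof.* By Fubini's theorem, the left side is at most $Cr^{-c}$ times the integral of $|\nabla u|^2$ over the $r$-neighborhood of $M$. After localizing and flattening, it suffices to bound $[f]_{B_r}^2$ on each normal slice, for $f\in H^{k-1}(\mathbb R^c)$ of unit norm. Split $f$ at the frequency $1/r$. The high frequencies contribute at most $Cr^{2k-2-c}=Cr^{m-2}$. The squared supremum of the low frequencies is at most $C\int_{|\omega|\le1/r}(1+|\omega|)^{2-2k}d\omega$. Both terms are $O(1/(r^2\Gamma(r)))$. ∎

We also need polynomial approximation on balls of different sizes. Set
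$$\beta=-1\ \text{ if }2k>D,\qquad\beta=D-2k+1\ \text{ if }2k\le D,\qquad\beta_+=\max(\beta,0).$$

**Lemma 3.5 (Polynomial approximation).** *Let $B$ be a ball of radius $R$, and let $u\in H^k(B)$. There is a polynomial $q$ of degree less than $k$ such that, for every ball $B'\subset B$ of radius $r$,*
$$[u-q]_{B'}^2\lesssim(R/r)^{\beta_+}R^{2k-D}|u|_{H^k(B)}^2,\qquad r^2[\nabla(u-q)]_{B'}^2\lesssim(R/r)^{\beta}R^{2k-D}|u|_{H^k(B)}^2 .$$

*Proof.* Scale to $R=1$. The Bramble–Hilbert lemma gives $q$ with $\|u-q\|_{H^k}\lesssim|u|_{H^k}$. Hölder's inequality gives $[f]_{B'}^2\lesssim r^{-2D/p}\|f\|_{L^p}^2$ for $p\ge2$. Now use $H^k\subset L^p$ with $2D/p=\beta_+$, and $H^{k-1}\subset L^p$ with $2D/p=\max(D-2k+2,1)\le\beta+2$. ∎

## 4. Copying

We show that the flow follows $\rho_N$ as long as the minimum $F_t^*$ is small. This section applies to both samplers.

Fix $t<1$, and set $B_i=B(tx_i,\sigma)$ and $\bar\rho=N^{-1}\sigma^{-D}\sum_i\mathbf 1_{B_i}$. By (A2), $|\nabla^jK|\lesssim_{j,\theta}K^{1-\theta}$ for $0<\theta\le1$. Hölder's inequality therefore gives
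$$\sigma^j\big(|\nabla^j\rho_N|+|\nabla^jJ_N|\big)\lesssim_{j,\theta}\rho_N^{1-\theta}\bar\rho^{\,\theta}.\tag{4.1}$$
Tile $\mathbb R^D$ by cubes $Q$ of side $\sigma$. Let $n_Q$ be the fraction of the balls $B_i$ that meet the doubled cube $2Q$, and let $N_\sigma=\min(N,\sigma^{-d})$. Then $\sum_Qn_Q\lesssim1$, and $n_Q>0$ for $O(N_\sigma)$ cubes. Since $\mathbb En_Q\lesssim\sigma^d$,
$$\mathbb E\sum_Qn_Q^2\lesssim\sigma^d+1/N\lesssim1/N_\sigma.\tag{4.2}$$

The first lemma bounds the cost of memorizing in terms of
$$\zeta(\sigma)=\lambda(t)N_\sigma\sigma^{D-2k}\le\lambda(t)\sigma^{-m}.$$
It extends the localized fields of [16] to overlapping kernels.

**Lemma 4.1 (Cost of memorizing).** *For every $\theta\in(0,1)$ and every training set, $F_t^*\lesssim_\theta\zeta(\sigma)^{1-\theta}$.*

*Proof.* By (3.2), we may assume $\zeta\le1$. Take a partition of unity $\chi_Q$ supported in the cubes $2Q$, with $|\nabla^j\chi_Q|\lesssim\sigma^{-j}$, and define
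$$u=\sum_{n_Q>0}\chi_Q\frac{J_N}{\rho_N+h_Q},\qquad h_Q=\zeta\sigma^{-D}n_Q .$$
By convexity, $\rho_N|u-v_N|^2\lesssim\sum_Q\chi_Qh_Q$, so the data term is $O(\zeta)$.

On $2Q$, we have $\bar\rho\le h_Q/\zeta$. With $\theta/(2k)$ in place of $\theta$, the right side of (4.1) is thus at most $\zeta^{-\theta/(2k)}(\rho_N+h_Q)$. The quotient rule and $|J_N|\lesssim\rho_N$ give $|\nabla^ju|\lesssim\sigma^{-j}\zeta^{-\theta/2}$ for $j\le k$. The support of $u$ has volume $O(N_\sigma\sigma^D)$, so $\lambda(t)\|u\|_k^2\lesssim\zeta^{1-\theta}$. ∎

A small loss alone does not control a deterministic flow in total variation. For the minimizer, however, it controls the defect in the continuity equation.

**Lemma 4.2 (Defect).** *For every $t<1$,*
$$\mathbb E\,\big\|\nabla\cdot(\rho_NT(v_t)-J_N)\big\|_{L^1}\lesssim\sigma^{-1}(\mathbb EF_t^*)^{1/6}.$$

*Proof.* Write $v=v_t$, $F=F_t^*$ and $G=\rho_Nv-J_N$. The field $G$ is smooth and compactly supported, and $\|G\|_{L^1}\le F^{1/2}$. We bound $\Delta G$ and interpolate.

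On the unit ball, $\|u\|_{H^k}\lesssim\|u\|_{L^2(K)}+|u|_{H^k}$, because the first term on the right is a norm on polynomials. By scaling, for $j\le k$,
$$\sigma^j[\nabla^jv]_{B_i}\lesssim\Big(\int|v|^2K_\sigma(\cdot-tx_i)\Big)^{1/2}+\sigma^{k-D/2}|v|_{H^k(B_i)}.$$
Moreover,
$$\frac1N\sum_i|v|_{H^k(B_i)}\le\sum_Qn_Q|v|_{H^k(Q\cap\Omega)}\le\Big(\sum_Qn_Q^2\Big)^{1/2}\Big(\frac F{\lambda(t)}\Big)^{1/2}.$$
Set $Z=N_\sigma\sum_Qn_Q^2$, so that $\mathbb EZ\lesssim1$ by (4.2). Lemma 4.1 with $\theta=1/4$ gives $F/\zeta\lesssim F^{-1/3}$. Averaging over $i$ now yields
$$H:=1+\sum_{j\le k}\sigma^j\int\bar\rho\,|\nabla^jv|\lesssim1+(ZF/\zeta)^{1/2}\lesssim1+Z^{1/2}F^{-1/6}.$$

We have $\Delta G=\rho_N\Delta v+S$, where $S=2\nabla\rho_N\cdot\nabla v+v\Delta\rho_N-\Delta J_N$. By (4.1), $\|S\|_{L^1}\lesssim\sigma^{-2}H$. For $k\ge2$, the term $\rho_N\Delta v$ obeys the same bound, so
$$\|\Delta G\|_{L^1}\lesssim\sigma^{-2}H.\tag{4.3}$$
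For $k=1$, equation (3.3) gives $-\Delta G+\rho_NG/\lambda(t)=-S-\rho_Nv$. As in [6], test each component with smooth approximations of its sign. This gives $\|\rho_NG/\lambda(t)\|_{L^1}\lesssim\|S+\rho_Nv\|_{L^1}$, and (4.3) follows again.

The identity $G=e^{s\Delta}G-\int_0^se^{s'\Delta}\Delta G\,ds'$ implies $\|\nabla G\|_{L^1}\lesssim s^{-1/2}\|G\|_{L^1}+s^{1/2}\|\Delta G\|_{L^1}$. Optimizing over $s$ and using $F\lesssim1$, we obtain
$$\sigma\|\nabla G\|_{L^1}\lesssim F^{1/4}H^{1/2}\lesssim F^{1/6}(1+Z^{1/4}).$$
Hölder's inequality proves the claim for $T=\mathrm{id}$.

The truncation adds $\nabla\cdot(\rho_N(T(v)-v))$, which vanishes unless $|v|>V$ and $\rho_N>0$. There, $1+|v|\lesssim|v-v_N|$ and $\rho_N|\nabla v|\le|\nabla G|+|v||\nabla\rho_N|+|\nabla J_N|$. By (4.1) with $\theta=1/2$, the added term is bounded by a multiple of
$$|\nabla G|+\sigma^{-1}|v-v_N|(\rho_N\bar\rho)^{1/2}.$$
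The integral of the second summand is $O(\sigma^{-1}F^{1/2})$. ∎

The defect bounds the total variation error; compare [10]. We give a proof that includes the terminal time.

**Proposition 4.3 (Tracking).** *For every $t_1\le1$,*
$$\mathbb E\,\mathrm{TV}\big(p_{t_1},\rho_N(\cdot,t_1)\big)\lesssim\int_{1-t_1}^1(\mathbb EF_t^*)^{1/6}\frac{d\sigma}\sigma\lesssim\int_{1-t_1}^1\zeta(\sigma)^{1/8}\frac{d\sigma}\sigma .$$

*Proof.* Let $\Phi_t$ be the flow of (3.4), and set $f_t(z)=\rho_N(\Phi_tz,t)\det\nabla\Phi_t(z)$. If a trajectory reaches $\partial\Omega$ before time one, then $f_t(z)$ vanishes shortly before, and we extend it by zero. Liouville's formula and a change of variables give
$$\int_0^{t_1}\!\!\int|\partial_tf_t|\,dz\,dt\le\eta:=\int_0^{t_1}\big\|\nabla\cdot(\rho_NT(v_t)-J_N)\big\|_{L^1}dt .$$
Hence $f_*=\inf_{t<t_1}f_t$ satisfies $0\le f_*\le K$ and $\int f_*\ge1-\eta$. Its image under $\Phi_t$ is dominated by $\rho_N(\cdot,t)$ for every $t<t_1$.

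By (3.2), $f_*$-almost every trajectory therefore has finite length and converges as $t\to t_1$. The image of $f_*$ under the limit map is dominated by both $p_{t_1}$ and $\rho_N(\cdot,t_1)$, so their distance is at most $\eta$. Lemmas 4.2 and 4.1 finish the proof. ∎

*Proof of Theorem 3.1(a) and Theorem 3.3(ii).* Fix $\varepsilon>0$ and take $t_1=1-\varepsilon\delta$. Since $\zeta\le\lambda_0\sigma^{-\alpha-m}$, the last integral in Proposition 4.3 is at most
$$C_\varepsilon(\lambda_*/\lambda_-)^{1/8},\qquad C\lambda_0^{1/8}\log(N/\varepsilon),\qquad C\lambda_0^{1/8}$$
for positive, zero and negative $\alpha+m$, respectively. Each bound tends to zero. After $t_1$, a truncated trajectory moves by $O(\varepsilon\delta)$. Thus $\limsup\mathbb E\,\mathcal W_\delta(p_1,\pi_N)\lesssim\varepsilon$, which proves (a).

For $\sigma\le\delta$, we have $\zeta=(\lambda_*/\lambda_-)(\sigma/\delta)^{D-2k-\alpha}$. If $2k+\alpha<D$, the integral over $(0,\delta)$ tends to zero as well, and we may take $t_1=1$. If $\alpha+m<0$, the bound $C\lambda_0^{1/8}$ holds for the integral over all of $(0,1)$. ∎

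## 5. Generalization

We first show that the flow follows the population path until the noise level approaches $\max(\delta,b)$. We then show that, in phase (b), it continues along the normals of $M$.

### 5.1. The Normal Field

The leading part of the population field at small noise points toward $M$; see, e.g., [12]. For $m\ge2$, it has an extension that is cheaper than memorization. The borderline case uses the logarithmic cutoff of capacity theory [1].

**Lemma 5.1 (Normal field).** *Let $m\ge2$, and let $\sigma$ be small. There is a field $g=g_t$ with $\|g\|_k^2\lesssim\Gamma(\sigma)$ and*
$$g(x)=\frac{P(x/t)-x}{\sigma}\qquad\text{if }\operatorname{dist}(x,tM)\le3\sigma.\tag{5.1}$$
*For $y\in M$ and $|z|\le1$, it satisfies*
$$y-z-g(ty+\sigma z)=-\Pi_yz+O(\sigma).\tag{5.2}$$
*Moreover, $\mathbb EF_t^*\lesssim\sigma+(\delta/\sigma)^{d/2}+\phi(\sigma)$.*

*Proof.* Set $g(tx)=\chi_0(x)P(x)-(t/\sigma)\chi(x)n(x)$, where $\chi_0$ is a fixed cutoff in a tubular neighborhood and equals one near $M$. For $m\ge3$, take $\chi=\chi_0$.

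For $m=2$, take $\chi=\vartheta(\log|n|/\log\sigma)$, where $\vartheta$ is smooth, zero below $1/4$, and one above $1/2$. We estimate $\chi n$ in tubular coordinates. Its derivatives with at most one normal differentiation are bounded and supported in a set of volume $O(\sigma^{c/4})$. Its other derivatives of order at most $k$ are $O(|n|^{1-k}/|\log\sigma|)$ and vanish for $|n|<\sqrt\sigma$. Since $2k=c+2$,
$$\|\chi n\|_k^2\lesssim\sigma^{c/4}+\frac1{\log^2\sigma}\int_{\sqrt\sigma}^1\frac{dr}r\lesssim\frac1{|\log\sigma|}.$$
This proves the norm bound. Taylor expansion of $P$ at $y$ gives (5.2).

For the last claim, consider
$$S(x)=J_N-\rho_Ng=\frac1N\sum_iK_\sigma(x-tx_i)\frac{x_i-P(x/t)}\sigma .$$
Since $|S|\lesssim\rho_N$, the data term of $g$ is $O(\|S\|_{L^1})$. The field $S$ is supported in a tube of volume $O(\sigma^c)$. Each summand is $O(\sigma^{-D})$ and is nonzero with probability $O(\sigma^d)$. So the standard deviation of $S(x)$ is $O(\sigma^{-c}(\delta/\sigma)^{d/2})$.

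Write $\mathbb ES(x)$ as an integral over $|a|\le2\sigma$ in the chart at $y=P(x/t)$. Replacing $\psi_y$ by zero and the density by its value at $y$ changes the integrand by $O(\sigma^{1-D})$. The new integrand is odd in $a$. Hence $|\mathbb ES(x)|\lesssim\sigma^{1-c}$, and the claim follows from $F_t^*\le F_t(g)$. ∎

Together with Proposition 4.3, this controls the early part of the flow.

**Proposition 5.2 (Early flow).** *Let $\alpha+m>0$, fix $A\ge1$, and set $t_1=1-A\max(\delta,b)$. For both samplers,*
$$\limsup_{N\to\infty}\ \mathbb E\,\mathrm{TV}\big(p_{t_1},\rho(\cdot,t_1)\big)\lesssim A^{-\tau/12}.$$

*Proof.* The variance computation above, applied to $\rho_N$, gives $\mathbb E\|\rho_N-\rho\|_{L^1}\lesssim A^{-d/2}$ at time $t_1$. It remains to apply Proposition 4.3.

For $m\le1$, use $\zeta\le\phi\le(b/\sigma)^\tau$. For $m\ge2$, split the integral at a small fixed $\sigma'$. The part above $\sigma'$ tends to zero because $\lambda_0\to0$. By Lemma 5.1 and (3.5), the part below is $O(\sigma'^{\,1/6}+A^{-1/12})$. Let $\sigma'\to0$. ∎

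### 5.2. The Field Below the Sample Spacing

For $\sigma\ll\delta$, the loss sees only small balls around the training points, while a new sample travels between them. We transfer information from the balls to the gaps by polynomial norming sets, as in scattered data approximation [7, 15]. Here the training points norm only the tangential variables, and the balls themselves norm the normal variables.

Let $\delta\le R\le R_0$, with $R_0$ small and fixed. For $y\in M$, let $I_y=\{i:|x_i-y|\le R\}$, and write $x_i=\Psi_y(a_i,0)$ for $i\in I_y$. We call $y$ *$R$-regular* if
$$|I_y|\le C_1NR^d\qquad\text{and}\qquad\sup_{|a|\le R}q(a)^2\le\frac{C_1}{NR^d}\sum_{i\in I_y}q(a_i)^2$$
for all polynomials $q$ on $\mathbb R^d$ of degree less than $k$. For a large constant $C_1$,
$$\mathbb P(y\text{ is not }R\text{-regular})\lesssim(\delta/R)^d.\tag{5.3}$$
To see this, form the Gram matrix of the monomials at the points $a_i/R$, and divide it by $NR^d$. Its mean is bounded and uniformly positive definite, and its entries have variance $O(1/(NR^d))$. Chebyshev's inequality gives (5.3). Conditioning on $x_j$ gives the same bound for $y=x_j$.

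For a field $w$ and a large constant $C_2$, define the local energies
$$\mathsf L_y^2=R^{-d}\int_{B(ty,C_2R)}|w|^2\rho_N,\qquad\mathsf S_y^2=R^{2k-D}\|w\|_{H^k(B(ty,C_2R))}^2 .$$
If a measure $\mu$ on $M$ gives mass $O(R^d)$ to all balls of radius $R$, Fubini's theorem yields
$$\int\mathsf L_y^2\,d\mu\lesssim\|w\|_{L^2(\rho_N)}^2,\qquad\int\mathsf S_y^2\,d\mu\lesssim R^m\|w\|_k^2.\tag{5.4}$$
This applies to bounded densities. By the bound on $|I_y|$, it also applies to the restriction of $\pi_N$ to the regular points.

The next lemma controls a field in the gaps and bounds its response to the tangential target in (5.2).

**Lemma 5.3 (Local estimates).** *Let $y$ be $R$-regular, and let $\sigma\le R$. For $y'\in M$ with $|y'-y|\le R$,*
$$[w]_{B(ty',3\sigma)}^2\lesssim\mathsf L_y^2+(R/\sigma)^{\beta_+}\mathsf S_y^2.\tag{5.5}$$
*Moreover,*
$$\big|\mathbb E_z[\Pi_yz\cdot w(ty+\sigma z)]\big|^2\lesssim(\sigma/R)^2\mathsf L_y^2+(R/\sigma)^\beta\mathsf S_y^2.\tag{5.6}$$

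*Proof.* Let $\tilde w=w(t\Psi_y(\cdot))$. Take a cylinder $\mathcal C=\{|a|\le CR,\ |\nu|\le C\sigma\}$ with $C$ large. Let $q$ approximate $\tilde w$ as in Lemma 3.5, on a ball of radius $2CR$ that contains $\mathcal C$.

For a small constant $\kappa$, the map $t\Psi_y$ sends $B_i'=B((a_i,0),\kappa\sigma)$ into the set where $K_\sigma(\cdot-tx_i)\gtrsim\sigma^{-D}$. Apply regularity to $q(\cdot,\nu)$ for each $|\nu|\le C\sigma$. The equivalence of norms on polynomials, at the scales $R$ and $\sigma$, gives
$$\sup_{\mathcal C}|q|^2\lesssim\frac1{NR^d}\sum_{i\in I_y}[q]_{B_i'}^2\lesssim\frac1{NR^d}\sum_{i\in I_y}\big([\tilde w]_{B_i'}^2+[\tilde w-q]_{B_i'}^2\big)\lesssim\mathsf L_y^2+(R/\sigma)^{\beta_+}\mathsf S_y^2 .$$
The preimage of $B(ty',3\sigma)$ lies in a ball of radius $O(\sigma)$ inside $\mathcal C$. Another application of Lemma 3.5 proves (5.5).

The point $ty+\sigma z$ has the coordinates $a=\sigma\Pi_yz/t$ and $\nu=\nu_0+O(\sigma^2)$, where $\nu_0=\sigma(z-\Pi_yz)/t$. Markov's inequality for polynomials on $\mathcal C$ gives
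$$|q(a,\nu)-q(0,\nu_0)|\lesssim(\sigma/R+\sigma)\sup_{\mathcal C}|q|\lesssim(\sigma/R)\sup_{\mathcal C}|q| .$$
Since $K$ is radial, $\mathbb E_z[\Pi_yz\cdot q(0,\nu_0)]=0$. Since $\mathbb E_z\Pi_yz=0$, Poincaré's inequality bounds the contribution of $\tilde w-q$ by a multiple of $\sigma[\nabla(\tilde w-q)]_{B(0,C\sigma)}$. Lemma 3.5 and $\beta_+-2\le\beta$ give (5.6). ∎

It follows that the minimizer is close to the normal field in the energy norm
$$\|w\|_E^2=\|w\|_{L^2(\rho_N)}^2+\lambda(t)\|w\|_k^2 .$$

**Lemma 5.4 (Energy error).** *Let $m\ge2$ and $\max(\sigma,\delta)\le R\le R_0$. Then*
$$\mathbb E\|v_t-g\|_E^2\lesssim\phi(\sigma)+(\delta/R)^d+(\sigma/R)^2+\frac{R^m}{\lambda(t)}(R/\sigma)^\beta .$$

*Proof.* Test the optimality condition for $v_t$ with $w=v_t-g$. This gives
$$\|w\|_E^2=\frac1N\sum_i\mathbb E_z\big[(x_i-z-g(tx_i+\sigma z))\cdot w(tx_i+\sigma z)\big]-\lambda(t)\langle g,w\rangle_k .$$
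The last term is $O(\phi^{1/2}\|w\|_E)$. Insert (5.2) into the sum. Its error term contributes $O(\sigma\|w\|_E)$. If a fraction $\eta$ of the training points is not regular, these points contribute at most $\eta^{1/2}\|w\|_E$. By (5.6) and (5.4), the regular points contribute at most
$$C\Big((\sigma/R)^2+\frac{R^m}{\lambda(t)}(R/\sigma)^\beta\Big)^{1/2}\|w\|_E .$$
Divide by $\|w\|_E$, square, and bound $\mathbb E\eta$ by (5.3). ∎

### 5.3. The Trajectories

For the rest of this section, let $\lambda_-\ll\lambda_*\ll\lambda_+$. Then $m\ge2$, $\tau=1$ and $b\ll\delta$. Set
$$\xi(\sigma)=\frac{\lambda_-}{\lambda_*}\Big(\frac\delta\sigma\Big)^\beta,\qquad\theta_0=\frac1{2(m+\beta+1)} .$$

Below the noise level $A\delta$, a typical trajectory descends along a normal of $M$, and its foot point is close in law to a fresh sample.

**Proposition 5.5 (Descent along the normals).** *Let $s=s(N)\in[b,\delta]$ satisfy $\xi(s)\to0$, and set*
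$$\omega=(b/\delta)^{1/2}+\xi(s)^{\theta_0}+\xi(\delta)^{\theta_0}+\delta^{1/2}.$$
*Fix $A\ge1$. For either sampler, the trajectory can be coupled with a point $Y\in M$ that is independent of the training set and whose density converges uniformly to that of $\pi$. For every $r\gg s+\delta\omega$, this coupling satisfies*
$$\limsup_{N\to\infty}\ \mathbb P\big(|x(1-s)-Y|>r\big)\le CA^{-1/12}+C_A\limsup_{N\to\infty}\,(b/s)^{1/2}.$$

*Proof.* Let $t_1=1-A\delta$. By Proposition 5.2, there is $x'\sim\rho(\cdot,t_1)$, independent of the training set, that equals $x(t_1)$ outside an event of probability $CA^{-1/12}+o(1)$. Set $Y=P(x'/t_1)$. Uniformly in $|z|\le1$, the map $y\mapsto P(y+A\delta z/t_1)$ is a diffeomorphism of $M$ that tends to the identity in $C^1$. This proves the claim on the density. By (5.3), $Y$ is $10A\delta$-regular outside an event of probability $O(A^{-d})$.

We next bound $w=v_t-g$, for $s\le\sigma\le A\delta$, on the set
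$$\mathcal U_t=\{x:\operatorname{dist}(x,tM)\le2\sigma,\ |P(x/t)-Y|\le\delta\}.$$
In this range, $\lambda(t)\gtrsim_A\lambda_*$, and $\xi(\sigma)\to0$ uniformly. Let $Y$ be regular, and let $x\in\mathcal U_t$. Only balls $B_i$ with $i\in I_Y$ meet $B(x,\sigma)$. On this ball, therefore,
$$\frac{\sigma^{2k}\rho_N}{\lambda(t)}\lesssim_A\frac{\sigma^{2k-D}}{N\lambda_*}\lesssim_A\xi(\sigma).$$
By (5.1), $|g|\lesssim1$ and $|\nabla^{2k}g|\lesssim1/\sigma$ there. Equation (3.3) gives $\sigma^{2k}|(-\Delta)^kw|\lesssim_A(\xi+\sigma)(1+|w|)$. Rescaling (3.6), we obtain
$$|w(x)|\lesssim_A[w]_{B(x,\sigma)}+\xi+\sigma .$$

Let $e(\sigma)=\sup_{\mathcal U_t}|w|$ if $Y$ is regular, and $e(\sigma)=0$ otherwise. Apply (5.5) with $R=10A\delta$, and average over $Y$ by (5.4). The factor $(R/\sigma)^{\beta_+}R^m/\lambda(t)$ is bounded, so $\mathbb Ee(\sigma)\lesssim_A\mathbb E\|w\|_E+\xi+\sigma$. Now apply Lemma 5.4 with the larger radius $R=\min(R_0,\delta\xi^{-2\theta_0})$. With (3.5), this gives
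$$\mathbb Ee(\sigma)\lesssim_A(b/\sigma)^{1/2}+\xi(\sigma)^{\theta_0}+\delta^{1/2}.$$
Since $\beta\ne0$ and $b/\delta\ge\phi(\delta)\ge\delta^m$, integration yields
$$\mathbb E\int_s^{A\delta}e\,\frac{d\sigma}\sigma\lesssim_A(b/s)^{1/2}+o(1),\qquad\mathbb E\int_s^{A\delta}e\,d\sigma\lesssim_A\delta\omega.\tag{5.7}$$

Finally, we follow the trajectory. On $\mathcal U_t$, we have $|g|\le V$, so $T(g)=g$. Since $T$ is Lipschitz, $\dot x=g(x)+O(e)$. By (5.1), the point $\bar x=x/t$ satisfies
$$\dot{\bar x}=-\frac{n(\bar x)}{t\sigma}+O(e).$$
Using $\nabla P\,n=0$ and $\frac d{dt}(t/\sigma)=\sigma^{-2}$, we obtain, for almost every $t$,
$$\Big|\frac d{dt}P(\bar x)\Big|\lesssim e,\qquad\frac d{dt}\frac{\operatorname{dist}(x,tM)}\sigma\le\frac{Ce}\sigma .$$
At time $t_1$, the projection is $Y$, and the ratio is at most one. The trajectory therefore stays in $\mathcal U_t$ if the two integrals in (5.7) are below small multiples of $1$ and $\delta$, respectively. In that case, $|x(1-s)-Y|\lesssim s+\int e\,d\sigma$. Markov's inequality completes the proof. ∎

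*Proof of Theorem 3.1(b).* Let $s/\delta\to0$ so slowly that $b\ll s$ and $\xi(s)\to0$. Then $s+\delta\omega\ll\delta$. After time $1-s$, a truncated trajectory moves by $O(s)$. Given the training set, $(x(1),Y)$ couples $p_1$ with the law of $Y$. Proposition 5.5 thus gives $\limsup\mathbb E\,\mathcal W_\delta(p_1,\pi)\lesssim A^{-1/12}$, and $A$ is arbitrary.

If the two ratios decay polynomially, so does $b/\delta$, because $\phi(\sigma/2)\asymp\phi(\sigma)$. Choose for $s/\delta$ a small negative power of $N$. Then $s+\delta\omega\ll\delta^{1+\varepsilon}$ for some $\varepsilon>0$, and the same argument applies. ∎

Without truncation, we must also show that the field does not eject the sample in the last moments.

*Proof of Theorem 3.3(iii).* Apply Proposition 5.5 with $s=A'b$ for a fixed $A'\ge1$. The hypothesis gives $\xi(s)\to0$. Choose first $A$ and then $A'$ large, and choose $\kappa$ small. For large $N$, the following then hold outside an event of arbitrarily small probability:

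- $|x(1-s)-Y|\le r$ for a deterministic $r\ll\delta$;
- $Y$ is $10A\delta$-regular;
- no training point lies in $B(Y,3\kappa\delta)$.

The last property fails with probability $O(\kappa^d)$. We restrict all expectations to the event where the three properties hold, and we let constants depend on $A$, $A'$ and $\kappa$.

For $\sigma\le s$ and large $N$, the density $\rho_N$ vanishes on $B(Y,2\kappa\delta)$. There, $(-\Delta)^k\nabla v_t=-\nabla v_t$. Set $\Lambda(\sigma)=\sup_{B(Y,\kappa\delta)}|\nabla v_t|$. By (3.6), Lemma 3.4 and (3.2),
$$\mathbb E\Lambda(\sigma)^2\lesssim\frac1{\lambda(t)\,\delta^2\Gamma(\delta)}\lesssim\frac1{\lambda(1-b)\,b^2\Gamma(b)}=\frac1{b^2},$$
where we used that $\sigma^2\Gamma(\sigma)$ is nondecreasing. Thus $\int_0^s\Lambda\,d\sigma$ is bounded in probability.

Next, set $U(\sigma)=[v_t]_{B(tY,3\sigma)}$. By (5.5), (5.4) and (3.2),
$$\mathbb EU(\sigma)^2\lesssim1+(\delta/\sigma)^{\beta_+}\delta^m\,\mathbb EF_t^*/\lambda(t).$$
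For $2k>D$, this is bounded. For $2k\le D$, the second term equals $(\delta/\sigma)\,\mathbb EF_t^*/\zeta$, and $\zeta\ge(\sigma/\delta)^{D-2k}$. Lemma 4.1 with $\theta=1/(2D)$ then gives $\mathbb EU^2\lesssim(\delta/\sigma)^{3/2}$. In both cases, $\mathbb E\int_0^sU\,d\sigma\lesssim\delta^{3/4}s^{1/4}\ll\delta$.

On $B(Y,\kappa\delta)$, we have $|v_t(x)|\le U+\Lambda(|x-Y|+Cs)$. As long as the trajectory stays in this ball, Gronwall's inequality gives
$$|x(t)-Y|\le\Big(r+Cs+\int_0^sU\,d\sigma\Big)\exp\int_0^s\Lambda\,d\sigma .$$
The right side is $o(\delta)$ in probability. Outside a further event of vanishing probability, the trajectory therefore stays in the ball, has finite length, and ends at a distance $o(\delta)$ from $Y$.

For the existence claim, let $m\ge2$ and take $\lambda_*=\varepsilon_N\lambda_+$. By (3.5), $b/\delta\ge\varepsilon_N$. Since $\lambda_-\ll\lambda_+$, all conditions hold if $\varepsilon_N\to0$ slowly enough. ∎

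## 6. Blurring

In phase (c), the flow compresses volume by only a bounded factor once the noise level falls below $b$. It then cannot bring a tube of width $b$ onto $M$.

We need one pointwise estimate. Let $u$ be smooth on the unit ball with $|(-\Delta)^ku|\le h(1+|u|)$, where $h$ is sufficiently small. Then
$$|\nabla(T\circ u)(0)|\lesssim[\nabla u]_{B_1}+h.\tag{6.1}$$
Indeed, let $\bar u$ be the mean of $u$. By (3.6) for $u-\bar u$ and Poincaré's inequality,
$$|u(0)-\bar u|+|\nabla u(0)|\lesssim[\nabla u]_{B_1}+h\big(1+|u(0)|+|u(0)-\bar u|\big).$$
Absorb the last term, and use $|\nabla T(u)|\lesssim1/(1+|u|)$.

*Proof of Theorem 3.1(c).* Fix $A\ge1$, and set $\sigma_1=A\max(\delta,b)\asymp Ab$ and $t_1=1-\sigma_1$. By Proposition 5.2, outside an event of probability $CA^{-\tau/12}+o(1)$, we can write $x(t_1)=t_1y+\sigma_1z$ with a fresh sample $y$. The speed is bounded, so $|x(1)-y|\lesssim Ab$. This proves the claim for $r\gg b$.

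For the lower bound, take for each training set an optimal coupling of $x(1)$ with $Y\sim\pi$. Then $Y$ is independent of the training set. Fix $\varepsilon\in(0,1)$ and $\Theta\ge1$, and consider the events
$$\mathcal A=\{|x(1)-Y|\le\varepsilon b\},\qquad\mathcal B=\{\pi_N(B(Y,R))\le\Theta R^d\text{ for all }R>0\}.$$
The Vitali covering lemma gives $\mathbb P(\mathcal B^c)\lesssim1/\Theta$. We show that $\mathcal A$ is unlikely.

Let $\varepsilon b\le\sigma\le\sigma_1$. On $\mathcal A$, the bounded speed gives $|x(t)-Y|\lesssim\sigma$. On $\mathcal A\cap\mathcal B$, it follows that $\rho_N\lesssim\Theta\sigma^{-c}$ in $B(x(t),\sigma)$. Since $\sigma^m/\lambda(t)\le1/\phi(\sigma)\lesssim_A(\sigma/b)^\tau$, equation (3.3) gives
$$\sigma^{2k}|(-\Delta)^kv_t|\lesssim_{A,\Theta}\big((\sigma/b)^\tau+\sigma\big)(1+|v_t|)$$
in this ball. Rescale (6.1) to $B(x(t),\kappa\sigma)$, with $\kappa=\kappa(A,\Theta)$ small. We obtain
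$$\sigma\,|\nabla(T\circ v_t)(x(t))|\lesssim_{A,\Theta}\sigma[\nabla v_t]_{B(Y,C\sigma)}+(\sigma/b)^\tau+\sigma .$$
The right side no longer involves the trajectory. By Lemma 3.4 and (3.2), its first term has expectation $O(\phi(\sigma)^{-1/2})$, which is $O_A((\sigma/b)^{\tau/2})$. Consequently,
$$\mathcal I=\int_{t_1}^{1-\varepsilon b}|\nabla\cdot(T\circ v_t)(x(t))|\,dt\qquad\text{satisfies}\qquad\mathbb E[\mathbf 1_{\mathcal A\cap\mathcal B}\,\mathcal I]\le C_{A,\Theta},$$
and the constant does not depend on $\varepsilon$.

Fix $H>0$. Let $\mathcal S$ be the set of positions at time $t_1$ whose trajectories have $\mathcal I\le H$ and lie within $C\varepsilon b$ of $M$ at time $1-\varepsilon b$. The flow is injective, and its Jacobian on $\mathcal S$ is at least $e^{-H}$. So $\mathcal S$ has volume $O(e^H(\varepsilon b)^c)$, while $\rho(\cdot,t_1)\lesssim b^{-c}$. On $\mathcal A\cap\{\mathcal I\le H\}$, we have $x(t_1)\in\mathcal S$. Proposition 5.2 and Markov's inequality now give
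$$\limsup_{N\to\infty}\mathbb P(\mathcal A)\le CA^{-\tau/12}+\frac C\Theta+\frac{C_{A,\Theta}}H+Ce^H\varepsilon^c .$$
Choose $A$ and $\Theta$ large, then $H$ large, and then $\varepsilon$ small. The right side becomes arbitrarily small. For $r\ll b$ and large $N$, we have $\mathbb E\,\mathcal W_r(p_1,\pi)\ge1-\mathbb P(\mathcal A)$, which proves the claim. ∎

## 7. Summary and Open Problems

A derivative regularizer can generalize on a manifold when contracting toward the manifold is much cheaper than contracting toward the training points. This happens exactly for $2k\ge D-d+2$. The ambient dimension enters only through the codimension. For data of large codimension, a regularizer of low order with any weight in (A3) either copies or blurs.

The criterion agrees with the experiments of [16]. For a curve in the plane, it separates $k=1$ from $k=2$. With $N=3000$, the reported total variation errors are as follows.

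| Target | Cross-validated Gaussian KDE | $k=1$ | $k=2$ |
|---|---|---|---|
| Noisy circle | 0.097 | 0.094 | 0.054 |
| Two spirals | 0.186 | 0.186 | 0.136 |

Those targets have positive thickness, and the weights were selected by hold-out, so our theorems do not apply to them directly.

The following problems remain open.

1. *The lower threshold.* For $2k\ge D-d+2$, we do not describe the flow when $\lambda_*\asymp\lambda_-$.
2. *General weights.* Our negative result covers the weights of (A3). It does not exclude arbitrary or data-dependent schedules.
3. *Truncation.* For $k\ge2$, our proofs use the bounded speed in phase (c) and in the parts of phases (a) and (b) not covered by Theorem 3.3.
4. *Rates.* We do not determine the best resolution in phase (b), or how the constants depend on $D$.
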